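# A Conservation Law for the Hazard Rate Bound under Time Reversal, and Its Converse

Claude

*Autonomous unpublished manuscript*

The hazard rate (HR) bound of Panigrahy, Nain, Neglia and Towsley is the largest hit probability of a cache that sees only past requests and may prefetch freely. We ask what happens to it when the request stream is played backward, an operation that leaves the LRU and Bélády hit counts unchanged. We consider independent, stationary objects whose hazard rates are bounded in both directions. Let $H(c)$ be the HR bound when the cache holds a fraction $c$ of $n$ equal size objects. We show that reversal preserves $\int_0^1H'\log H'$ up to $O(\log n/\sqrt n)$. Hence, in the large catalog limit, the forward and backward curves either coincide or cross. Our main result is that there is no other constraint in this limit. Any two concave hit probability curves of bounded slope with the same integral are the forward and backward limits for some on-off traffic driven by hidden finite Markov chains. With more than two rate levels, the bound for a cache that observes the chains can be prescribed as well, as any concave curve of bounded slope above both. In particular, reversal can move the HR bound from nearly one to nearly zero.

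## 1 Introduction

Upper bounds on hit probability tell a designer how much a better caching policy could gain. Panigrahy et al. [14] obtained one by ranking objects according to their hazard rates, that is, their request intensities given the past. Keeping the top ranked objects is optimal among non-anticipative policies, provided that the cache content may be changed at any time.

### 1.1 Benchmarks that ignore the direction of time

The HR bound is compared in [14] with, among others, a static cache, LRU and Bélády's offline algorithm. None of these three can tell a trace from its mirror image. A static cache depends only on request counts. LRU scores a hit on two consecutive requests for an object when few enough distinct objects lie between them. Bélády's algorithm selects a largest family of such pairs that fits in the cache [12]. Inter-request time distributions are unchanged by reversal too.

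A hazard rate is defined by conditioning on one side of the time axis, so it has no evident symmetry. *If we know the HR bound of a stream at every cache size, what do we know about the HR bound of the reversed stream?*

### 1.2 Our Approach: one invariant and a code that can be read both ways

In a large catalog, the slopes of the HR curve list the quantiles of the hazard rate. The classical reversal invariance of entropy therefore becomes a conservation law for the curve.

The main work is the converse. We build a random rate process that, read from left to right, is a sequence of words from one error-correcting code. Read from right to left, the same process is a sequence of words from a second code. Each code fixes the hazard rate distribution in its own direction. The two codes need only have the same size and composition, and the conservation law is what makes their sizes match.

For independent, stationary objects with bounded hazard rates, our contributions are as follows.

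1. We prove the conservation law with an explicit error for finite catalogs, for equal and variable object sizes (Theorems 1 and 3).
2. For equal sizes, we determine all large catalog limits of the forward and backward HR curves. For modulated Poisson traffic, we determine them jointly with the bound for a cache that observes the modulating state (Theorem 2).
3. We obtain in closed form the possible pairs of limiting hit probabilities at one cache size, when the cached fraction is at most the ratio of mean rate to peak rate (Corollary 3).

Section 2 treats equal size objects and contains the main result. Section 3 treats variable sizes. Sections 4 and 5 apply the results to specific processes. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Equal Size Objects

### 2.1 Forward and Backward Hit Probability Curves

Requests for objects $1,\dots,n$ form independent, stationary, simple point processes $N_1,\dots,N_n$ on $\mathbb R$. Their rates are $a_i$, with average $\bar a>0$. Let $\lambda_i^+$ be the hazard rate (stochastic intensity) of $N_i$ at time $0$ given its whole past. Let $\lambda_i^-$ be the same quantity for the reflected process. **We assume throughout that both exist and are at most a constant $M$.**

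A non-anticipative policy may hold any $B$ objects chosen on the basis of past requests. The largest hit probability of such a policy is the HR bound ([14]; see also [2, Theorem 1]),
$$
F_n(B/n)=\frac1{n\bar a}\,\mathbb E\Big[\max_{|S|=B}\sum_{i\in S}\lambda_i^+\Big].\tag{1}
$$
We extend $F_n$ to $[0,1]$ by linear interpolation. The *backward curve* $G_n$ is defined in the same way from the $\lambda_i^-$.

The traffic is *modulated* if each $N_i$ is conditionally Poisson given a stationary rate process $Z_i(t)\in[0,M]$, and the pairs $(Z_i,N_i)$ are independent. In that case
$$
\lambda_i^+=\mathbb E[Z_i(0)\mid N_i\text{ on }(-\infty,0)],\qquad 
\lambda_i^-=\mathbb E[Z_i(0)\mid N_i\text{ on }(0,\infty)].
$$
Putting $Z_i(0)$ in (1) gives the *informed curve* $U_n$. It is the bound for a cache that observes the rates, as in [14, Section 4.2]. By an *MMPP* we mean a modulated process whose rate is a function of a stationary, finite, irreducible Markov chain.

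An *$M$-curve* is a concave, nondecreasing, $M$-Lipschitz function $H$ on $[0,1]$ with $H(0)=0$ and $H(1)=1$. Let $\mu_H$ be the law of $H'$ at a uniform point. The map $H\mapsto\mu_H$ is a bijection onto the laws on $[0,M]$ with mean one. With $f(x)=x\log x$ (natural logarithms), put
$$
D(\mu)=\int f\,d\mu,\qquad \psi_\mu(\theta)=\int(x-\theta)^+\mu(dx).
$$
We call $D(H):=D(\mu_H)=\int_0^1H'\log H'$ the *divergence* of $H$.

**Lemma 1 (Comparison).**

(i) Two $M$-curves satisfy $H\le\tilde H$ if and only if $\psi_{\mu_H}\le\psi_{\mu_{\tilde H}}$.

(ii) If laws $\mu,\tilde\mu$ on $[0,M]$ have equal means and $\psi_\mu\le\psi_{\tilde\mu}$, then $D(\mu)\le D(\tilde\mu)$, with equality only if $\mu=\tilde\mu$.

*Proof.* Part (i) follows from the conjugate formulas
$$
\psi_{\mu_H}(\theta)=\max_c\{H(c)-c\theta\},\qquad H(c)=\min_{\theta\ge0}\{c\theta+\psi_{\mu_H}(\theta)\}.\tag{2}
$$
For (ii), the identity $f(x)=x(1+\log M)-\int_0^M\min(x,\theta)\,d\theta/\theta$ gives
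$$
D(\tilde\mu)-D(\mu)=\int_0^M\big(\psi_{\tilde\mu}(\theta)-\psi_\mu(\theta)\big)\frac{d\theta}\theta .
$$
The function $\psi_\mu$ is continuous and determines $\mu$. ∎

### 2.2 The Conservation Law

Suppose that a point process on $[0,T]$ has a bounded intensity $\ell(t)$ with respect to its history since time $0$. Its density with respect to the unit Poisson process is $\exp\big(\int\log\ell\,dN-\int(\ell-1)\,dt\big)$ [6, Section 7.2]. Its relative entropy with respect to that process is therefore
$$
\int_0^T\mathbb E[f(\ell(t))-\ell(t)+1]\,dt.\tag{3}
$$
The next lemma is the classical reversal invariance of the entropy rate [13, 15].

**Lemma 2.** For each object, $\mathbb Ef(\lambda_i^+)=\mathbb Ef(\lambda_i^-)$.

*Proof.* By stationarity, $\ell(t)$ has the law of $\mathbb E[\lambda_i^+\mid N_i\text{ on }[-t,0)]$. This bounded martingale converges to $\lambda_i^+$. Hence (3), divided by $T$, tends to $\mathbb Ef(\lambda_i^+)-a_i+1$. Reflecting $[0,T]$ preserves the Poisson law and thus the relative entropy. So the limit also equals $\mathbb Ef(\lambda_i^-)-a_i+1$. ∎

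Let $\omega(t)=t\log(e/t)$. This function is concave and increasing on $[0,1]$.

**Theorem 1 (Conservation of divergence).** With $\kappa=M/\bar a$,
$$
|D(F_n)-D(G_n)|\le\kappa\,\omega\big(1/\sqrt{2n}\big).
$$

*Proof.* Put $\xi_i=\lambda_i^+/\bar a\in[0,\kappa]$ and $w_i=1/n$. Let $\xi^*$ be the nonincreasing step function on $(0,1)$ that takes the value $\xi_i$ on an interval of length $w_i$. Then $F_n'(u)=\mathbb E\xi^*(u)$. By Lemma 2, the number
$$
A=\sum_iw_i\,\mathbb Ef(\xi_i)=\int_0^1\mathbb Ef(\xi^*(u))\,du
$$
is the same in both directions. Jensen's inequality gives $D(F_n)\le A$.

Let $Q(\theta)=\sum_iw_i\mathbf 1(\xi_i>\theta)$, and let tildes denote independent copies. Independence of the objects gives $\operatorname{Var}Q(\theta)\le\frac14\sum_iw_i^2$. Hence
$$
\mathbb E\int_0^1|\xi^*-\mathbb E\xi^*|\le\mathbb E\int_0^1|\xi^*-\tilde\xi^*|
=\int_0^\kappa\mathbb E|Q-\tilde Q|\,d\theta\le\kappa\sqrt{\tfrac12\textstyle\sum_iw_i^2}.\tag{4}
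$$
The function $g(x)=f(x)-x$ has derivative $\log x$, so $|g(x)-g(y)|\le\omega(|x-y|)$ on $[0,1]$. Also, $f(x)-\kappa g(x/\kappa)$ is linear in $x$. By (4) and the concavity of $\omega$,
$$
A-D(F_n)\le\kappa\,\mathbb E\int_0^1\omega\big(|\xi^*-\mathbb E\xi^*|/\kappa\big)\le\kappa\,\omega\Big(\sqrt{\tfrac12\textstyle\sum_iw_i^2}\Big).
$$
The same upper and lower bounds hold for $A-D(G_n)$. ∎

### 2.3 All Limits of the Two Curves

Fix $M>1$. Call a sequence of catalogs *admissible* if each satisfies the assumptions of Section 2.1 with this $M$, while $n\to\infty$ and $\bar a\to1$. The laws of the objects may vary with $n$. Limits of curves are understood to be uniform.

**Theorem 2 (Main result).** Let $F,G,U$ be $M$-curves.

(a) There is an admissible sequence with $(F_n,G_n)\to(F,G)$ if and only if $D(F)=D(G)$.

(b) There is an admissible sequence of modulated catalogs with $(F_n,G_n,U_n)\to(F,G,U)$ if and only if
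$$
F\le U,\qquad G\le U,\qquad D(F)=D(G).
$$

In both parts, each catalog can be taken to consist of independent copies of one MMPP. In (a), its rates can be restricted to $\{0,M\}$.

We deduce the theorem from a statement about a single object.

**Proposition 1.** Let $\rho,\mu,\nu$ be laws on $[0,M]$ with mean one such that $\psi_\mu\le\psi_\rho$, $\psi_\nu\le\psi_\rho$ and $D(\mu)=D(\nu)$. There is a sequence of MMPPs with rates in $[0,M]$ for which the laws of $Z(0),\lambda^+,\lambda^-$ converge weakly to $\rho,\mu,\nu$. If $\rho$ is supported on $\{0,M\}$, the rates can be taken in $\{0,M\}$.

The construction takes place on a finite interval. A *frame* is a random rate function $Z:[0,T)\to[0,M]$, drawn from finitely many piecewise continuous profiles, together with conditionally Poisson requests $N$. It is *slotted* if all profiles are constant on consecutive slots of a common length $\delta$. Its *rate law*, *forward law* and *backward law* are the laws of
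$$
Z(t),\qquad\mathbb E[Z(t)\mid N\text{ on }[0,t)],\qquad\mathbb E[Z(t)\mid N\text{ on }(t,T)],
$$
averaged over $t\in[0,T)$. We denote them by $\hat\rho,\hat\mu,\hat\nu$, and we write $I$ for mutual information.

**Lemma 3 (Frames).**

(i) $D(\hat\mu)=D(\hat\nu)=D(\hat\rho)-I(Z;N)/T$.

(ii) Concatenate independent copies of a frame and shift the result by a uniform time in $[0,T)$. For this stationary process, $Z(0),\lambda^+,\lambda^-$ have laws $\hat\rho,\hat\mu,\hat\nu$.

(iii) If the frame is slotted, these three laws are the weak limits of the corresponding laws for a sequence of MMPPs with the same set of rates.

The proof is in the Appendix. We also use two published theorems.

* **Martingale coupling** [16]. If laws $\mu,\rho$ on $[0,M]$ have equal means and $\psi_\mu\le\psi_\rho$, there are $X\sim\mu$ and $V\sim\rho$ with $\mathbb E[V\mid X]=X$.
* **Constant composition codes** [5, Theorem 10.2]. Fix a memoryless channel with finite alphabets, a rational input law $P$, and a rate $R>0$ below the mutual information under $P$. There is $\beta>0$ such that, for every large multiple $m$ of the denominators of $P$, some code of length $m$ has at least $e^{mR}$ words, all with empirical law $P$, and maximal error probability at most $e^{-\beta m}$.

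*Proof of Proposition 1.* By Lemma 3(iii), it suffices to construct slotted frames whose three laws converge to $\rho,\mu,\nu$. Put
$$
\Delta=D(\rho)-D(\mu)=D(\rho)-D(\nu)\ge0 .
$$

**Step 1: discretization.** Glue two martingale couplings along their common marginal $\rho$. This gives $(X,Y,V)$ with laws $\mu,\nu,\rho$ and
$$
\mathbb E[V\mid X]=X,\qquad \mathbb E[V\mid Y]=Y.
$$
For an integer $r$, round all three variables up to multiples of $M/r$. Then perturb the positive joint probabilities slightly to make them rational. We obtain $(X_r,Y_r,V_r)$, converging in law to $(X,Y,V)$, with
$$
|\mathbb E[V_r\mid X_r]-X_r|\le2M/r,\qquad|\mathbb E[V_r\mid Y_r]-Y_r|\le2M/r.\tag{5}
$$
Rounding leaves the values $0$ and $M$ unchanged.

View a slot of length $\delta$ as a channel. The input is the rate $v$, and the output $O$ indicates whether the slot contains a request. Thus $\mathbb P(O=1\mid v)=1-e^{-\delta v}$. For an input $W$ with finitely many values, expanding the binary entropy gives
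$$
I(W;O)/\delta\to\mathbb Ef(W)-f(\mathbb EW)\qquad(\delta\to0).
$$
Apply this conditionally on $X_r$ and conditionally on $Y_r$. By (5), we can choose slot lengths $\delta_r$ so that both $I(V_r;O\mid X_r)/\delta_r$ and $I(V_r;O\mid Y_r)/\delta_r$ tend to $\Delta$. Set
$$
R_r=\big(\min\{I(V_r;O\mid X_r),\,I(V_r;O\mid Y_r)\}-\delta_r/r\big)^+ .
$$
Then $R_r/\delta_r\to\Delta$. In Steps 2–4, $r$ is fixed and $m\to\infty$ through multiples of the common denominator of the joint probabilities.

**Step 2: two codes of the same size.** We regard words as functions on $\{1,\dots,m\}$. Fix a *label word* $x$ whose empirical law is that of $X_r$. On the positions where $x$ equals $a$, take a constant composition code for the law of $V_r$ given $X_r=a$. Choose its rate just below the corresponding mutual information, or use a single word if that information is zero.

The product of these codes contains $K=\lceil e^{mR_r}\rceil$ words $u_1,\dots,u_K$ with two properties:

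* each pair $(x,u_j)$ has the joint empirical law of $(X_r,V_r)$;
* the index $j$ can be decoded from the channel output for $u_j$, with maximal error probability exponentially small in $m$.

In the same way, choose a label word $y$ and words $v_1,\dots,v_K$ for $(Y_r,V_r)$. Every $u_j$ and $v_j$ has the empirical law of $V_r$. Hence there are permutations $\sigma_j$ of $\{1,\dots,m\}$ with $u_j=v_j\circ\sigma_j$.

**Step 3: the frame.** Let $J_1,\dots,J_m$ be independent and uniform on $\{1,\dots,K\}$. Define permutations $P_0=\mathrm{id}$ and $P_k=\sigma_{J_k}\circ P_{k-1}$. The frame begins with $m$ blocks of $m$ slots each. The rates in block $k$ form the word
$$
u_{J_k}\circ P_{k-1}=v_{J_k}\circ P_k.\tag{6}
$$
The frame ends with $\lceil m^{3/2}\rceil$ slots, with rates in $\{0,M\}$, that encode $P_m$. The channel restricted to these two rates has positive capacity, and $\log m!=o(m^{3/2})$. So this trailer can be chosen to be decodable with maximal error probability $o(1)$. The frame has length $T=(1+o(1))m^2\delta_r$, and its rate law tends to the law of $V_r$.

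A forward reader knows $P_0$. Given $P_{k-1}$, it undoes this permutation on the outputs of block $k$, decodes $J_k$ with the code $(u_j)$, and computes $P_k$.

A backward reader first decodes $P_m$ from the trailer. Given $P_k$, it uses the right side of (6) to decode $J_k$ with the code $(v_j)$, and computes $P_{k-1}=\sigma_{J_k}^{-1}\circ P_k$.

By a union bound over the blocks and the trailer, neither reader makes an error, with probability $1-o(1)$.

**Step 4: two estimates.** Before block $k$ starts, the forward reader has an estimate of the label word $x\circ P_{k-1}$. When the estimate is correct, the labels and rates in that block have exactly the joint empirical law of $(X_r,V_r)$.

For any event $E$ determined by the requests before $t$,
$$
\mathbb E\big(\mathbb E[Z(t)\mid N\text{ on }[0,t)]-\theta\big)^+\ge\mathbb E[(Z(t)-\theta)\mathbf 1_E].
$$
Let $E$ be the event that the estimated label of the current slot exceeds $\theta$, with $E$ empty in the trailer. Average over $t$ and use (5). Uniformly in $\theta\in[0,M]$, we get
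$$
\psi_{\hat\mu}(\theta)\ge\mathbb E[(V_r-\theta)\mathbf 1(X_r>\theta)]-o(1)\ge\mathbb E(X_r-\theta)^+-\frac{2M}r-o(1).\tag{7}
$$

Next, the requests depend on $J=(J_1,\dots,J_m)$ only through $Z$, and they determine $J$ with probability $1-o(1)$. Fano's inequality gives
$$
I(Z;N)\ge I(J;N)\ge(1-o(1))\,m\log K-\log2 .
$$
By Lemma 3(i),
$$
D(\hat\mu)\le\mathbb Ef(V_r)-R_r/\delta_r+o(1).\tag{8}
$$
The backward reader uses the label word $y\circ P_k$ in block $k$. It gives (7) for $\hat\nu$, with $Y_r$ in place of $X_r$. Inequality (8) holds for $\hat\nu$ by Lemma 3(i).

**Step 5: the limit.** Choose $m=m(r)$ so large that all the error terms above vanish as $r\to\infty$. Then $\hat\rho\to\rho$. Let $\mu'$ be any subsequential weak limit of the forward laws. It has mean one. By (7), $\psi_{\mu'}\ge\psi_\mu$. By (8), $D(\mu')\le D(\rho)-\Delta=D(\mu)$. Lemma 1(ii) now forces $\mu'=\mu$. By compactness, $\hat\mu\to\mu$, and likewise $\hat\nu\to\nu$. ∎

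*Proof of Theorem 2.* We first prove necessity. The slopes of $F_n$ and $G_n$ are bounded by $M/\bar a$. By concavity, they converge almost everywhere to the slopes of $F$ and $G$. Bounded convergence and Theorem 1 give $D(F)=D(G)$.

For modulated traffic, $(\lambda_i^+)_i$ is the conditional mean of $(Z_i(0))_i$ given all past requests. The maximum in (1) is convex, so $F_n\le U_n$. Similarly $G_n\le U_n$.

For sufficiency in (b), Lemma 1(i) lets us apply Proposition 1 to $\mu_U,\mu_F,\mu_G$. Let the $n$th catalog consist of $n$ independent copies of the $n$th MMPP. Then $\bar a\to1$. Let $q_n$ be the nonincreasing quantile function of the forward hazard rate of that MMPP. As in (4),
$$
\int_0^1|\bar aF_n'-q_n|\le\int_0^M\mathbb E\Big|\frac1n\sum_i\mathbf 1(\lambda_i^+>\theta)-\mathbb P(\lambda_1^+>\theta)\Big|\,d\theta\le\frac M{2\sqrt n}.
$$
Weak convergence gives $q_n\to F'$ in $L^1$. Therefore $F_n\to F$ uniformly. The same argument applies to $G_n$ and $U_n$.

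For (a), take $U(c)=\min(Mc,1)$. It lies above every $M$-curve, and $\mu_U$ is supported on $\{0,M\}$. ∎

**Corollary 1 (Neither direction is uniformly better).** If $(F_n,G_n)\to(F,G)$ along an admissible sequence and $F\ne G$, then $F-G$ takes both signs.

*Proof.* By Lemma 1, two ordered curves with equal divergence coincide. ∎

**Corollary 2 (The only invariant moments).** A continuous function $\varphi$ on $[0,M]$ satisfies $\mathbb E\varphi(\lambda^+)=\mathbb E\varphi(\lambda^-)$ for every MMPP with rates in $\{0,M\}$ if and only if it is a linear combination of $1$, $x$ and $x\log x$.

*Proof.* Lemma 2 gives sufficiency. Conversely, Proposition 1 shows that $\int\varphi\,d\mu=\int\varphi\,d\nu$ whenever $\mu,\nu$ have mean one and equal divergence.

Let $\eta$ be a finitely supported signed measure that annihilates $1$, $x$ and $f$. For small $\varepsilon>0$, adding one common measure on $\{0,M\}$ to the positive and negative parts of $\varepsilon\eta$ produces such a pair $\mu,\nu$. Hence $\eta$ annihilates $\varphi$. A linear functional that vanishes on the common kernel of three functionals lies in their span. ∎

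## 3 Variable Size Objects

Let object $i$ have size $s_i$, put $w_i=s_i/\sum_js_j$, and let the capacity be $c\sum_js_j$. Both fractional knapsack bounds of [14, Section 3] have the form
$$
F_n(c)=\mathbb E\max\Big\{\sum_iw_ix_i\xi_i:\ \sum_iw_ix_i\le c,\ 0\le x_i\le1\Big\}.
$$
For byte hit probability, $\xi_i=\lambda_i^+/\sum_jw_ja_j$. For object hit probability, $\xi_i=\lambda_i^+/(w_i\sum_ja_j)$. Define $G_n$ in the same way from the $\lambda_i^-$.

**Theorem 3.** For either bound, if all $\xi_i\le\kappa$ in both directions, then
$$
|D(F_n)-D(G_n)|\le\kappa\,\omega\Big(\sqrt{\tfrac12\textstyle\sum_iw_i^2}\Big).
$$

*Proof.* The greedy solution of the knapsack problem gives $F_n'=\mathbb E\xi^*$. Each $\xi_i$ is a constant multiple of a hazard rate, so $\mathbb Ef(\xi_i)$ is the same in both directions by Lemma 2. The rest of the proof of Theorem 1 holds for arbitrary weights. ∎

## 4 Specific Request Arrival Processes

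We return to equal sizes.

### 4.1 Poisson, Renewal and Two-State Processes

Poisson processes and stationary renewal processes have the same law as their reflections. So does an MMPP with a reversible chain, which includes every two-state chain. For such objects $F_n=G_n$. This is why the asymmetry cannot appear in the stationary examples of [14], or in a renewal model fitted to a trace.

### 4.2 On-Off Request Processes

Theorem 2(a) shows that on-off traffic with more hidden states realizes every possible pair of limit curves. Its duty cycle tends to $1/M$. We now read off what can happen at a single cache size. Write
$$
d(y\|c)=y\log\frac yc+(1-y)\log\frac{1-y}{1-c}.
$$

**Corollary 3.**

(a) Let $0<c\le1/M$. The pairs $(F(c),G(c))$ arising from admissible sequences are exactly the $(y,z)\in[c,Mc]^2$ such that
$$
z\ge c\,e^{d(y\|c)}\qquad\text{and}\qquad y\ge c\,e^{d(z\|c)}.\tag{9}
$$

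(b) For any $c,\varepsilon\in(0,1)$, there are an $M$ and an admissible sequence with $F(c)=1$ and $G(c)\le c+\varepsilon$.

In both parts, MMPPs with rates in $\{0,M\}$ suffice.

*Proof.* (a) Every $M$-curve has $H(c)\in[c,Mc]$. We claim that the divergences of the $M$-curves through $(c,z)$ fill the interval $[d(z\|c),\log(z/c)]$. Condition (9) says that the intervals for $y$ and $z$ meet, so the claim and Theorem 2(a) give the result.

The curve with two linear pieces joined at $(c,z)$ lies below all other curves through that point. It has divergence $d(z\|c)$, which is minimal by Lemma 1. The curve $t\mapsto\min(zt/c,1)$ has divergence $\log(z/c)$. Convex combinations of these two curves give all intermediate values.

It remains to show that $D(H)\le\log(z/c)$ whenever $H(c)=z$. If $z=Mc$, this follows from $H'\le M$. Otherwise let $Ms$ be a supporting slope of $H$ at $c$, so that $0<s\le z/(Mc)<1$. Then $H$ lies below the curve $\min\{Mt,\ z+Ms(t-c),\ 1\}$, whose divergence is
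$$
\log M-\big(1-z-(1-Mc)s\big)\,\frac{\log(1/s)}{1-s}.
$$
Both factors in the subtracted term are positive and nonincreasing on this range of $s$. The expression is therefore largest at $s=z/(Mc)$, where it equals $\log(z/c)$.

(b) Take $F(t)=\min(t/c,1)$, which has divergence $\log(1/c)$. Let $G$ have two linear pieces joined at $(t_0,\varepsilon)$. Its divergence $d(\varepsilon\|t_0)$ increases continuously from $0$ to $\infty$ as $t_0$ decreases from $\varepsilon$ to $0$. Choose $t_0$ so that $D(G)=D(F)$. The second slope of $G$ is at most one, so $G(c)\le\varepsilon+c$. Apply Theorem 2(a) with $M=\max(1/c,\varepsilon/t_0)$. ∎

Consider any estimate of the HR bound that is unchanged by reversal. It might use popularities, inter-request time distributions, and the LRU and Bélády hit probabilities at all cache sizes. By part (b), its error on some on-off traffic is at least $1/2-\varepsilon$, for every $\varepsilon>0$.

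### 4.3 Shot Noise

The asymmetry also arises without any coding. Consider a frame that, with probability $p\in(0,1)$, contains a shot with a continuous, positive, strictly decreasing rate $b(t)$. Otherwise it contains no requests. Make it stationary as in Lemma 3(ii), and choose the time unit so that the mean rate is one. Let $F,G$ be the limit curves for catalogs of independent copies.

In either direction, the hazard rate equals $b(t)$ once a request has been seen in the current frame. Until then it is at most $pb(0)$.

Fix $\theta\in[pb(0),b(0))$. Change variables to $v=\int_0^tb$, let $L=\int_0^Tb$, and write $\chi(v)=(1-\theta/b(t))^+$. Then
$$
\psi_{\hat\mu}(\theta)=\frac pT\int_0^L\chi(v)(1-e^{-v})\,dv,\qquad
\psi_{\hat\nu}(\theta)=\frac pT\int_0^L\chi(v)(1-e^{-(L-v)})\,dv.
$$
Since $\chi$ is continuous, nonincreasing and not constant,
$$
\psi_{\hat\nu}(\theta)-\psi_{\hat\mu}(\theta)=\frac pT\int_0^{L/2}\big(\chi(v)-\chi(L-v)\big)\big(e^{-v}-e^{-(L-v)}\big)\,dv>0 .
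$$
For small $c>0$, the minimizer for $G(c)$ in (2) lies in this range of $\theta$. Hence $G(c)>F(c)$: small caches do better when popularity builds up than when it fades. By Corollary 1, the opposite holds at some larger cache size.

## 5 Numerical Results

The on-off experiments in [14] have duty cycle $0.1$. The table evaluates (9) at that duty cycle, so $M=10$, for a cache holding a tenth of a large catalog. Values are rounded to two decimals.

| Forward HR bound | Smallest backward bound | Largest backward bound |
|---|---|---|
| 0.30 | 0.12 | 0.72 |
| 0.50 | 0.17 | 0.86 |
| 0.70 | 0.28 | 0.94 |
| 0.90 | 0.58 | 0.99 |

For the on-off traffic that approaches these extremes, the static hit probability is $0.1$ and the informed bound tends to one.

## 6 Related Literature

The HR bound and its variable size versions are due to Panigrahy et al. [14]. Carrasco, Ferragut and Paganini [2] formulate it through stochastic intensities. For renewal traffic, they express its large catalog limit through quantiles of the hazard rate, a viewpoint that we follow. Leconte et al. [11] study caching for shot noise whose popularity must be inferred from requests. Reversed traces appear in the analysis of offline replacement by Mattson et al. [12]. We know of no earlier study of the HR bound under reversal.

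Lemma 2 belongs to the entropy theory of point processes of McFadden [13] and Papangelou [15]. Lemma 3(i) is the standard relation between information and filtering in the Poisson channel [1, 9]. It implies that forward and backward filtering are equally accurate under the loss generated by $x\log x$. The Gaussian counterpart, for squared error, is noted in [8]. These results equate one moment of the two filters. Proposition 1 shows that, up to weak closure and for bounded rates, this identity and Jensen's inequality are the only constraints on their distributions. Other differences between prediction and retrodiction, concerning the memory that each requires, are studied in [4]. The interval in the proof of Corollary 3 is analogous to the bounds between entropy and error probability of Feder and Merhav [7].

Our construction draws on two ideas from information theory. One is that the output of a code operating near the mutual information resembles the output of independent inputs [10]. The other is block Markov encoding with backward decoding [3, 17]. What we add is the link (6), which lets one signal be read in opposite directions with two separately prescribed codes.

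## 7 Conclusion

For large catalogs of independent, stationary, equal size objects with bounded hazard rates, time reversal preserves the divergence of the HR curve and imposes no other relation. The forward and backward curves cannot be strictly ordered, yet at a given cache size they can differ by almost one.

The converse is a limit statement. It uses equally popular objects and Markov chains with a growing number of states. Like the HR bound itself, it allows free prefetching. The largest asymmetry for a fixed number of states, or under a prefetching budget, remains to be determined.

## 8 Appendix

### 8.1 Proof of Lemma 3(i)

Take relative entropies with respect to the unit Poisson process on $[0,T]$. Then $I(Z;N)$ is the mean relative entropy of $N$ given $Z$, minus the relative entropy of $N$. Apply (3) to each term, with intensities $Z(t)$ and $\mathbb E[Z(t)\mid N\text{ on }[0,t)]$. These have equal means, so
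$$
I(Z;N)=T\big(D(\hat\rho)-D(\hat\mu)\big).
$$
Reflection preserves mutual information and gives the same identity for $\hat\nu$. ∎

### 8.2 Proof of Lemma 3(ii)

The statement about $Z(0)$ is immediate. Let $\Theta\in\mathbb R/T\mathbb Z$ be the position of time $0$ within its frame. Let $\mathcal F_t$ be generated by the requests before $t$. Given $\Theta$, the frames are independent, so $\mathbb E[Z(0)\mid\mathcal F_0,\Theta]$ has law $\hat\mu$. We show that conditioning on $\Theta$ is redundant.

For an integer $j$, consider the martingale $W_t=\mathbb E[e^{2\pi\mathrm ij\Theta/T}\mid\mathcal F_t]$. The position of time $t$ is $\Theta+t$. Stationarity therefore shows that $\mathbb E|W_t|^2$ does not depend on $t$, and so $W_t=W_0$ almost surely.

This holds for every $j$. Hence, for $t>0$, $\Theta$ and $\mathcal F_t$ are conditionally independent given $\mathcal F_0$. In particular,
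$$
\mathbb E\big[N[0,t)\mid\mathcal F_0,\Theta\big]=\mathbb E\big[N[0,t)\mid\mathcal F_0\big].
$$
Since $N$ is Poisson given $(Z,\Theta)$, we may replace $N[0,t)$ by $\int_0^tZ$ on both sides. Dividing by $t$ and letting $t\downarrow0$ gives
$$
\mathbb E[Z(0)\mid\mathcal F_0,\Theta]=\lambda^+.\tag{10}
$$
The backward statement follows by reflection. ∎

### 8.3 Proof of Lemma 3(iii)

Let $(Z,N)$ be the stationary process of part (ii). Define $(Z^k,N^k)$ by giving the slots independent Erlang durations with $k$ stages and mean $\delta$. The triple (profile, slot number, stage) is a finite irreducible Markov chain, which we take to be stationary. So $N^k$ is an MMPP, and $Z^k(0)$ has law $\hat\rho$. Let $\mu_k$ be the law of its forward hazard rate.

Call the slot boundaries, together with the slot numbers, the *clock*. It is independent of the sequence of profiles. As $k\to\infty$, it converges in law to the uniformly shifted periodic clock. Realize this convergence almost surely, use the same profiles for all $k$, and generate all requests by thinning one marked Poisson process of rate $M$. Then, almost surely, for each bounded window and all large $k$, we have $Z^k(0)=Z(0)$ and $N^k=N$ on that window.

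For a lower bound, note that
$$
\psi_{\hat\mu}(\theta)=\sup_{E\in\mathcal F_0}\mathbb E[(Z(0)-\theta)\mathbf 1_E].
$$
Events that depend on a bounded window suffice in this supremum. Evaluating each such event on $N^k$ gives $\liminf_k\psi_{\mu_k}(\theta)\ge\psi_{\hat\mu}(\theta)$.

For an upper bound, let $\Lambda_k$ be the conditional mean of $Z^k(0)$ given the past requests and the whole clock. Jensen's inequality gives $\psi_{\mu_k}(\theta)\le\mathbb E(\Lambda_k-\theta)^+$.

Given the clock, only the current frame is informative. Suppose that its slots so far have elapsed lengths $t_s$ and request counts $n_s$. The posterior weight of a profile $z$ is then proportional to
$$
\mathbb P(z)\prod_sz_s^{n_s}e^{-z_st_s},\qquad 0^0=1 .
$$
This is continuous in the lengths. The current slot number and the counts eventually agree with those of $(Z,N)$. By (10), $\Lambda_k\to\lambda^+$ almost surely, and so $\limsup_k\psi_{\mu_k}(\theta)\le\psi_{\hat\mu}(\theta)$.

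Thus $\psi_{\mu_k}\to\psi_{\hat\mu}$ pointwise. For laws on $[0,M]$, this implies weak convergence. The reflected argument applies to the same MMPPs and gives convergence of the backward laws to $\hat\nu$. ∎
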